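\documentclass[conference,a4paper]{IEEEtran}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}

\usepackage[cmex10]{amsmath}
\usepackage{mathtools, amssymb}
    \allowdisplaybreaks
    \def\GG{{\mathbb G}}
    \def\FF{{\mathbb F}}
    \DeclareMathOperator\EE{\mathbb E}

\usepackage[noadjust]{cite}
\usepackage{hyperref}

\begin{document}

\title{Why Is One Large Matrix Enough To Polarize \\
    BMS Channels Almost Optimally Fast?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
    Wang and Guruswami showed that, for $\mu \geq 2$ and large $\ell$, a
    stock of $O(\ell^{3/\mu-1})$ binary $\ell \times \ell$ kernels lets
    polar codes reach scaling exponent $\mu + O(\ln\ln\ell / \ln\ell)$
    over binary memoryless symmetric (BMS) channels.  Their proof builds
    on the analysis of dynamic kernels, quantizes channels into bundles,
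    and solves a hitting-set problem.  We give a short, self-contained
    proof that skips all three steps and yields more: for every
    sufficiently large $\ell$, there exists one kernel whose scaling
    exponent is at most $2 + O(\ln\ln\ell / \ln\ell)$ over all BMS
    channels.  The reason is that shuffling the columns of a kernel does
    not change its performance.  A kernel therefore only has to pass
    $2\ell^2$ tests on Hamming weights, none of which mentions a
    channel.
\end{abstract}

\section{Introduction}

    A polar code \cite{Ari09, KSU10} grows out of an invertible matrix
    $G \in \FF_2^{\ell\times\ell}$, its \emph{kernel}.  Send a uniformly
    random row vector $X \in \FF_2^\ell$ through $\ell$ independent
    copies of a channel $W$, call the output $Y$, and put $U \coloneqq
    XG^{-1}$.  The $i$th \emph{child} of $W$ is the channel
    \[ W_G^{(i)} \colon U_i \longmapsto (U_1, \dotsc, U_{i-1}, Y). \]
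    Taking children $n$ times produces $N = \ell^n$ channels, and the
    reliable ones carry the message.  We say that the \emph{scaling
    exponent} is at most $\mu$ if, at any fixed error probability, the
    rate comes within $O(N^{-1/\mu})$ of capacity.  Over nondegenerate
    channels, no code beats $\mu = 2$.

    Large kernels come close to this limit.  Pfister and Urbanke
    \cite{PfU19} showed this for erasure channels with large alphabets.
    For the binary erasure channel, Fazeli, Hassani, Mondelli, and Vardy
    \cite{FHM21} showed that a single random kernel attains
    \[
        2 + O(\alpha), \qquad\text{where }
        \alpha \coloneqq \frac{\ln\ln\ell}{\ln\ell}.
    \]
    Guruswami, Riazanov, and Ye \cite{GRY22} approached $2$ over binary
    memoryless symmetric (BMS) channels, and Wang and Duursma
    \cite{WaD21} over discrete memoryless channels.  Both use
    \emph{dynamic kernels} \cite{YeB15}, meaning that every channel in
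    the recursion picks its own matrix.  Whether one matrix could serve
    all BMS channels was left open in \cite{GRY22}.

    Wang and Guruswami \cite{WaG24} bounded the number of matrices.
    Their main theorem, which is asymptotic in $\ell$, says that
    $O(\ell^{3/\mu-1})$ kernels achieve scaling exponent $\mu +
    O(\alpha)$ over BMS channels.  Here $\mu \geq 2$, and a count below
    one is read as one.  So one kernel gets close to $3$, and
    $O(\sqrt\ell)$ kernels get close to $2$.  We prove their theorem in
    the following stronger form.

    \begin{theorem} [main]                              \label{thm:main}
        There is an absolute constant $c$ such that every $\ell \geq 4$
        admits a kernel $G \in \FF_2^{\ell\times\ell}$ with the
        following property.  For every BMS channel $W$, of capacity
        $I(W)$, and every $n \geq 1$, some polar code of length $N =
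        \ell^n$ whose only kernel is $G$ has rate
        \[
            R \geq I(W) - \Bigl( \frac{c\ln\ell}{\sqrt\ell} \Bigr)^n
        \]
        and block error probability at most $1/N$ under successive
        cancellation decoding.  In particular, for all sufficiently
        large $\ell$, the scaling exponent of $G$ is at most $2 +
        O(\alpha)$ over all BMS channels.
    \end{theorem}

    Since $2 + O(\alpha) \leq \mu + O(\alpha)$, this one matrix meets
    every target $\mu \geq 2$, and the theorem of \cite{WaG24} follows
    in its whole range.  Theorem~\ref{thm:main} also answers the
    question of \cite{GRY22}.  Only the kernel is universal; the frozen
    bits are chosen for the channel, as usual.

    Our main tool is borrowed.  Shulman and Feder \cite{ShF99} observed
    that a fixed code with a nearly binomial weight distribution, once
    its coordinates are shuffled, can be analyzed like a random code.
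    Tsurumaru and Hayashi \cite{TsH13}, whose work is the closest to
    ours in method, shuffled dual codes to obtain a deterministic hash
    function that is secure over a whole family of channels.  The weight
    distributions we use also appear in \cite{WaD21}, where they control
    nearly perfect and nearly useless channels.  We add two things.  One
    is to apply the shuffle to all children of a kernel at once.  The
    other is a leave-one-out step that makes our estimates proportional
    to the parameters of the parent, so that nearly perfect and nearly
    useless parents need no separate treatment.

    Section~\ref{sec:old} recalls the earlier argument and fixes
    notation.  Section~\ref{sec:shuffle} chooses the kernel.
    Section~\ref{sec:guess} shows that late children are reliable, and
    Section~\ref{sec:hide} shows that early children are useless.
    Section~\ref{sec:sum} adds up these estimates and finishes the
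    proof.

\section{How the Matrices Were Counted}                  \label{sec:old}

    The usual way to bound a scaling exponent is to find a nonnegative
    function $h$ on channels, vanishing exactly at the perfect and the
    useless ones, such that
    \begin{equation}
        \frac1\ell \sum_{i=1}^\ell h(W_G^{(i)}) \leq \lambda h(W)
        \label{ine:contract}
    \end{equation}
    with $\lambda$ about $\ell^{-1/\mu}$.  The proof in \cite{WaG24}
    imports from \cite{GRY22, WaD21} a reduction of \eqref{ine:contract}
    to a reliability estimate and a secrecy estimate for random kernels.
    It then uses degradation to sandwich channels into
    $\exp(O(\ell^{1/\mu}))$ bundles.  By error and secrecy exponents, a
    random kernel fails a given bundle with probability
    $\exp(-\Omega(\ell^{1-2/\mu}))$.  A greedy hitting set then serves
    all bundles with $O(\ell^{3/\mu-1})$ kernels.

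    We will prove \eqref{ine:contract} directly, for one $G$ and every
    $W$, using nothing from the coding literature beyond the
    construction of polar codes.  From now on $\ell \geq 4$, and every
    $O(\cdot)$ hides an absolute constant.  A \emph{channel} $W$ has a
    uniform input bit $X_1$ and an arbitrary output $Y_1$; children of
    channels are again channels.  Write $H(W) \coloneqq H(X_1 \mid Y_1)$
    in bits and $I(W) \coloneqq 1 - H(W)$.  For the $j$th copy of $W$,
    let
    \begin{gather*}
        p_j(b) \coloneqq \Pr[X_j = b \mid Y_j], \\
        r_j \coloneqq \min\{p_j(0), p_j(1)\}, \qquad
        d_j \coloneqq |p_j(0) - p_j(1)|.
    \end{gather*}
    We track two parameters,
    \[
        P(W) \coloneqq \EE r_1, \qquad
        T(W) \coloneqq \EE d_1 = 1 - 2P(W).
    \]
    The first is the error probability of the best guess of the input,
    and it vanishes at perfect channels.  The second vanishes at useless
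    channels.  The binary entropy of $r \in [0, 1/2]$ is at least $2r$,
    so $I(W) \leq T(W)$.

\section{Shuffling the Columns}                      \label{sec:shuffle}

    Given a kernel $G$, let $\GG \coloneqq G\Pi$, where $\Pi$ is a
    uniformly random permutation matrix independent of $(X, Y)$.
    Permuting the columns merely renames the iid copies of $W$.  Hence,
    for every value of $\Pi$,
    \begin{equation}
        P(W_\GG^{(i)}) = P(W_G^{(i)}), \qquad
        T(W_\GG^{(i)}) = T(W_G^{(i)}).
        \label{equ:free}
    \end{equation}
    So the analysis may average over $\Pi$, while the code itself uses
    only $G$.

    For a well-chosen $G$, this is all the randomness we need.  For $i
    \in [\ell]$, define
    \begin{align*}
        A_i & \coloneqq \{ u \in \FF_2^\ell :
            u_i = 1,\ u_k = 0 \text{ for all } k < i \}, \\
        B_i & \coloneqq \{ u \in \FF_2^\ell :
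            u_i = 1,\ u_k = 0 \text{ for all } k > i \}.
    \end{align*}

    \begin{lemma}                                     \label{lem:kernel}
        There is a kernel $G$ such that, for all $i \in [\ell]$ and all
        $x \in \FF_2^\ell$,
        \begin{align}
            \Pr\nolimits_\Pi [x\GG^{-1} \in A_i]
            & \leq 4\ell^2 \, 2^{-i},                   \label{ine:A} \\
            \Pr\nolimits_\Pi [x\GG^\top \in B_i]
            & \leq 4\ell^2 \, 2^{i-\ell}.               \label{ine:B}
        \end{align}
    \end{lemma}

    \begin{IEEEproof}
        Both probabilities vanish at $x = 0$.  Since $x\GG^{-1} =
        (x\Pi^{-1}) G^{-1}$ and $x\GG^\top = (x\Pi^{-1}) G^\top$, they
        depend on a nonzero $x$ only through its Hamming weight $w \in
        [\ell]$.  Call them $a_{iw}$ and $b_{iw}$.  If $G$ is a
        uniformly random invertible matrix, then $G^{-1}$ and $G^\top$
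        each send any nonzero vector to a uniformly random nonzero
        vector.  So $a_{iw}$ has mean $2^{\ell-i} / (2^\ell-1)$ and
        $b_{iw}$ has mean $2^{i-1} / (2^\ell-1)$.  Therefore
        \[
            \sum_{i, w \in [\ell]} (2^i a_{iw} + 2^{\ell-i} b_{iw})
        \]
        has mean at most $3\ell^2$.  Take any $G$ for which this sum is
        at most $4\ell^2$.
    \end{IEEEproof}

    This $G$ stays fixed for the rest of the paper.

\section{Guessing the Late Bits}                       \label{sec:guess}

    Given $Y$, the distribution of $X$ is $p(x) \coloneqq \prod_k
    p_k(x_k)$.  We will leave one factor out.  Put
    \[
        q_j(x) \coloneqq \prod_{k \neq j} p_k(x_k),
        \qquad\text{so that}\quad
        \sum_{x \in \FF_2^\ell} q_j(x) = 2.
    \]
    The random variable $q_j(X)$ is almost surely positive and is
    independent of $(X_j, Y_j)$.  The next lemma says that it behaves
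    like $2^{-\ell H(W)}$.  It is an elementary substitute for the
    Chang--Sahai bound \cite{ChS07} used in \cite{WaD21, WaG24}.

    \begin{lemma}                                     \label{lem:moment}
        If $|t| \leq 1/\sqrt\ell$, then $\EE[q_j(X)^t] \leq 30 \cdot
        2^{-t\ell H(W)}$.
    \end{lemma}

    \begin{IEEEproof}
        The variable $L \coloneqq -\ln p_1(X_1) \geq 0$ has mean $H(W)
        \ln 2$.  Since $\sqrt s \ln^2 s \leq 16/e^2 < 3$ on $[0, 1]$,
        \[
            \EE[L^2 e^{L/2}]
            = \EE \sum_{b \in \FF_2} \sqrt{p_1(b)} \ln^2 p_1(b) \leq 6.
        \]
        As $|t| \leq 1/2$, Taylor's theorem gives $e^{-tL} \leq 1 - tL +
        t^2 L^2 e^{L/2} / 2$.  Hence
        \[
            \EE e^{-tL} \leq 1 - tH(W)\ln2 + 3t^2
            \leq 2^{-tH(W)} e^{3t^2}.
        \]
        Raise this to the power $\ell - 1$ and use $2^{tH(W)}
        e^{3t^2\ell} \leq \sqrt2 e^3 < 30$.
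    \end{IEEEproof}

    Here is a way to guess $U_i$ when the kernel is $\GG$.  Let $\hat
    X_j$ be the best guess of $X_j$ from $Y_j$.  List all $x \in
    \FF_2^\ell$ in nonincreasing order of $Q(x) \coloneqq \sum_j
    q_j(x)$.  The vector $\hat X$ maximizes every $q_j$, so we may put
    it first.  The list depends on $Y$ but not on $\Pi$.  Now find the
    first $x$ on the list such that $x\GG^{-1}$ begins with $U_1,
    \dotsc, U_{i-1}$, and answer with the $i$th coordinate of
    $x\GG^{-1}$.

    Condition on $(X, Y)$.  A wrong answer requires some $x$ ahead of
    $X$ on the list with $(x + X) \GG^{-1} \in A_i$.  If $\hat X = X$,
    nothing is ahead of $X$.  Otherwise, take any $j$ with $\hat X_j
    \neq X_j$.  Because $\sum_x Q(x) = 2\ell$, at most $2\ell / Q(X)
    \leq 2\ell / q_j(X)$ vectors are ahead of $X$.  By \eqref{ine:A} and
    the union bound, the probability over $\Pi$ of a wrong answer is at
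    most
    \[
        \sum_{j=1}^\ell \mathbf 1\{\hat X_j \neq X_j\}
        \min\Bigl\{ 1, \frac{8\ell^3 \, 2^{-i}}{q_j(X)} \Bigr\}.
    \]
    By \eqref{equ:free}, the mean of this sum bounds $P(W_G^{(i)})$.  In
    each term the two factors are independent, and the first has mean
    $P(W)$.  For the second, take $0 \leq t \leq 1/\sqrt\ell$, use
    $\min\{1, s\} \leq s^t$ as Gallager does \cite{Gal65}, and apply
    Lemma~\ref{lem:moment} at $-t$.  Its mean is then at most $30
    (8\ell^3)^t \, 2^{t(\ell H(W) - i)}$.  Since $(8\ell^3)^{1/\sqrt\ell}
    = O(1)$, we have proved the following.

    \begin{theorem}                                        \label{thm:P}
        Let $G$ be as in Lemma~\ref{lem:kernel}.  For every channel $W$,
        every $i \in [\ell]$, and $0 \leq t \leq 1/\sqrt\ell$,
        \[ P(W_G^{(i)}) \leq O(\ell) \, 2^{t(\ell H(W) - i)} P(W). \]
    \end{theorem}

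\section{Hiding the Early Bits}                         \label{sec:hide}

    We now prove the mirror image of Theorem~\ref{thm:P}.  Fix $i$.  For
    a function $f \colon \FF_2^\ell \to \mathbb R$ and a prefix $v \in
    \FF_2^{i-1}$, define
    \[
        F(v) \coloneqq \sum_{u \text{ extends } v} (-1)^{u_i} f(u\GG),
        \quad
        \|f\| \coloneqq \EE_\Pi \sum_v |F(v)|,
    \]
    where $u$ ranges over $\FF_2^\ell$.  Then $\|\cdot\|$ is a seminorm
    that vanishes on constant functions.  Given $Y$, the probability
    that $X\GG^{-1} = u$ is $p(u\GG)$.  So the definition of $T$ and
    \eqref{equ:free} give
    \[ T(W_G^{(i)}) = \EE_Y \|p\|. \]

    We need two bounds on this seminorm.  The second is the Fourier form
    of the leftover hash lemma; cf.\ \cite{DoS05, TsH13}.

    \begin{lemma}                                       \label{lem:norm}
        For every $f$,
        \[
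            \|f\| \leq \sum_x |f(x)|
            \quad\text{and}\quad
            \|f\|^2 \leq 4\ell^2 \, 2^i \sum_x f(x)^2.
        \]
    \end{lemma}

    \begin{IEEEproof}
        The first bound is the triangle inequality.  For the second,
        write $\hat f(z) \coloneqq \sum_x (-1)^{x \cdot z} f(x)$, and
        define $\hat F$ on $\FF_2^{i-1}$ likewise.  As $(u\GG) \cdot z =
        u \cdot (z\GG^\top)$, we have $\hat F(s) = \hat f(z)$ when
        $z\GG^\top = (s, 1, 0, \dotsc, 0)$.  By Cauchy--Schwarz and
        Parseval,
        \[
            \Bigl( \sum_v |F(v)| \Bigr)^2
            \leq 2^{i-1} \sum_v F(v)^2
            = \sum_{z \colon z\GG^\top \in B_i} \hat f(z)^2.
        \]
        Average over $\Pi$.  The mean of the left side is at least
        $\|f\|^2$.  On the right, apply \eqref{ine:B} and $\sum_z \hat
        f(z)^2 = 2^\ell \sum_x f(x)^2$.
    \end{IEEEproof}

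    Condition on $Y$.  Subtracting a constant from $p$ does not change
    $\|p\|$, so we subtract $r_1 \dotsm r_\ell$.  The difference
    telescopes into $\sum_j f_j$, where
    \[
        f_j(x) \coloneqq (p_j(x_j) - r_j)
            \prod_{k<j} r_k \prod_{k>j} p_k(x_k).
    \]
    Thus $\|p\| \leq \sum_j \|f_j\|$, and $0 \leq f_j \leq d_j q_j$.
    Put
    \[
        \sigma_j \coloneqq \sum_x q_j(x) \min\{1, 2^i q_j(x)\} \leq 2.
    \]
    As is customary in privacy amplification (see \cite{Hay13}), we
    treat heavy and light points separately.  Apply the first bound of
    Lemma~\ref{lem:norm} to the part of $f_j$ on $\{x : 2^i q_j(x) >
    1\}$, and the second bound to the rest of $f_j$.  This gives
    \[
        \|f_j\| \leq d_j \sigma_j + 2\ell d_j \sqrt{\sigma_j}
        \leq 3\ell d_j \sqrt{\sigma_j}.
    \]

    It remains to average over $Y$.  Here $d_j$ depends only on $Y_j$
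    and has mean $T(W)$, while $\sigma_j$ depends only on the other
    outputs.  By independence and Jensen's inequality,
    \[
        T(W_G^{(i)})
        \leq 3\ell \, T(W) \sum_{j=1}^\ell \sqrt{\EE \sigma_j}.
    \]
    Finally, $q_j$ is the distribution of $(X_k)_{k \neq j}$ given $Y$.
    So for $0 \leq t \leq 1/\sqrt\ell$, Lemma~\ref{lem:moment} gives
    \[
        \EE \sigma_j = 2 \EE \min\{1, 2^i q_j(X)\}
        \leq 60 \cdot 2^{t(i - \ell H(W))}.
    \]
    The last two displays prove the following.

    \begin{theorem}                                        \label{thm:T}
        Let $G$ be as in Lemma~\ref{lem:kernel}.  For every channel $W$,
        every $i \in [\ell]$, and $0 \leq t \leq 1/\sqrt\ell$,
        \[
            T(W_G^{(i)}) \leq O(\ell^2) \, 2^{t(i - \ell H(W))/2} T(W).
        \]
    \end{theorem}

\section{Summing a Geometric Series}                     \label{sec:sum}

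    Multiply the bounds of Theorems \ref{thm:P} and~\ref{thm:T}.  If $i
    \geq \ell H(W)$, take $t = 1/\sqrt\ell$ in the former and $t = 0$ in
    the latter; otherwise do the opposite.  In both cases,
    \[
        P(W_G^{(i)}) T(W_G^{(i)})
        \leq O(\ell^3) \, 2^{-\frac{|i - \ell H(W)|}{2\sqrt\ell}}
        P(W) T(W).
    \]
    Following \cite{FHM21}, we take a small power:
    \[
        h(W) \coloneqq (P(W) T(W))^\varepsilon, \qquad
        \varepsilon \coloneqq 1 / \log_2\ell.
    \]
    Since $\ell^\varepsilon = 2$, this power turns $O(\ell^3)$ into
    $O(1)$.  The exponential factors form a geometric series on each
    side of $\ell H(W)$, and their total is at most
    \[
        2 \sum_{k \geq 0} 2^{-\varepsilon k / (2\sqrt\ell)}
        = O(\sqrt\ell / \varepsilon) = O(\sqrt\ell \ln\ell).
    \]
    Dividing by $\ell$ gives the promised contraction.

    \begin{theorem}                                 \label{thm:contract}
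        With $G$ as in Lemma~\ref{lem:kernel} and $h$ as above,
        \eqref{ine:contract} holds for every channel $W$, with $\lambda
        = O(\ln\ell / \sqrt\ell)$ independent of $W$.
    \end{theorem}

    We now turn this into a code.  Call the $N = \ell^n$ descendants of
    $W$ at depth $n$ the \emph{leaves}.  The polar encoder applies
    $G^{\otimes n}$, up to a reordering of coordinates, to $N$ bits.  By
    construction \cite{Ari09, KSU10}, when these bits are uniform, the
    leaves are the channels from each bit to the earlier bits and the
    $N$ outputs.  Send information over the leaves $V$ with $P(V) \leq
    N^{-2}$ and freeze the others.

    For the error probability, first let the frozen bits be uniform and
    known to the decoder.  The first mistake of successive cancellation
    is made with all earlier bits correct.  So the block error
    probability is at most the sum of $P(V)$ over the information
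    leaves, which is at most $1/N$.  Some fixed choice of the frozen
    values does at least as well.

    For the rate $R$, observe that every frozen leaf $V$ satisfies
    \[
        I(V) \leq T(V) \leq T(V)^\varepsilon
        \leq (N^2 P(V) T(V))^\varepsilon = 4^n h(V),
    \]
    while every information leaf has $I(V) \leq 1$.  By the chain rule,
    the average of $I$ over the leaves is $I(W)$.  By $n$ applications
    of Theorem~\ref{thm:contract}, the average of $h$ over the leaves is
    at most $\lambda^n h(W) \leq \lambda^n$.  Hence
    \[
        I(W) \leq R + (4\lambda)^n
        \leq R + \Bigl( \frac{c\ln\ell}{\sqrt\ell} \Bigr)^n.
    \]
    As $\ln\ell = \ell^\alpha$, the last term equals $N^{-1/2 + \alpha +
    \ln c / \ln\ell}$.  For large $\ell$, the scaling exponent is
    therefore at most $2 + O(\alpha)$.  The proof of
    Theorem~\ref{thm:main} is complete.

\section{Discussion: Where the Bundles Went}

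    The space of BMS channels is infinite-dimensional, and the number of
    kernels in \cite{WaG24} is the price of covering it with bundles.
    That paper anticipated a conflict between a good scaling exponent
    and a small number of kernels when channels are not totally ordered
    by degradation.  At the precision $2 + O(\alpha)$, there is no such
    conflict.  In Sections \ref{sec:guess} and~\ref{sec:hide}, the
    channel only supplies nonnegative coefficients for the probabilities
    in \eqref{ine:A} and \eqref{ine:B}.  After the shuffle there are
    just $2\ell^2$ such probabilities, and bounding them handles every
    choice of coefficients.

    The symmetry of $W$ was used only to identify $I(W)$ with the
    capacity.  Theorem~\ref{thm:main} thus holds, with the same $G$, for
    every binary-input memoryless channel if $I(W)$ is read as the
    mutual information under a uniform input.

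\section{Conclusions}

    For each sufficiently large $\ell$, one binary $\ell \times \ell$
    matrix polarizes all BMS channels with scaling exponent at most $2 +
    O(\alpha)$.  This contains the $O(\ell^{3/\mu-1})$ bound of
    \cite{WaG24} for every $\mu \geq 2$.  The proof consists of an
    averaging argument, a moment bound, a union bound, Parseval's
    identity, and a geometric series.

    The matrix is not explicit, although a search depending only on
    $\ell$ finds it by checking \eqref{ine:A} and \eqref{ine:B}.  We
    have not addressed the cost of computing the frozen set or the
    faster decay of the error probability obtained in \cite{GRY22,
    WaD21}; neither is part of the theorem of \cite{WaG24}.

\end{document}
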